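# The Noise Floor and Resolution Limit of Co-modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-modularity scores a co-clustering of a bipartite network and lets the data decide which pairs of groups are co-communities. We determine the cost of this freedom. As the numbers of groups grow, we find the asymptotically exact maximum co-modularity of a sparse random network, and show that every network with comparable degrees scores at least as much. We then derive a resolution limit set by the mean degree $d$ rather than by the size of the network. With $k$ planted, disjoint co-communities and $k$ known, the normalised mutual information between any maximiser and the truth is $\min\{1,\log d/\log k\}+o(1)$, whereas for maximum likelihood it tends to one.

## 1 Introduction

Modularity maximisation recovers a fixed number of planted communities under suitable conditions (Bickel and Chen 2009; Zhao et al. 2012), but it has two well-known weaknesses. First, networks without communities can score highly (Guimerà et al. 2004). Sparse random graphs of mean degree $d$ have modularity of order $d^{-1/2}$ (McDiarmid and Skerman 2020), and Agdur et al. (2023) prove a lower bound of this order for all sparse graphs with well-behaved degrees. Random graphs therefore minimise modularity up to a constant factor. Second, a network with $E$ edges cannot in general be resolved into many more than $\sqrt E$ communities (Fortunato and Barthélemy 2007). Ghasemian et al. (2018) study overfitting and underfitting empirically.

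For bipartite networks, Bartlett (2015) introduced co-modularity, in which a row group may be paired with any number of column groups, and proposed the associated global co-modularity as an objective function. A group label can then record which community a node belongs to, or it can record who the node's neighbours happen to be. We ask how an optimal labelling divides its capacity between these two uses. This requires the value of the second use exactly, since bounds up to a constant factor would not determine the division. We find that random networks minimise co-modularity up to a factor $1+o(1)$, and that a maximiser resolves only about $d$ disjoint co-communities, even far below the $\sqrt E$ limit.

Section 2 treats networks with no planted structure, Section 3 treats the stochastic co-blockmodel, and Section 4 gives examples. The proofs are in the Appendix. Logarithms are natural, and "whp" means with probability tending to one.

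## 2 Co-modularity Without Co-communities

Let $\mathbf A\in\{0,1\}^{m\times n}$ be a network with $m$ $X$-nodes, $n$ $Y$-nodes, $E$ edges and degrees $d_i,d_j$. Put $B_{ij}=A_{ij}-d_id_j/E$. For a set $F$ of pairs $(i,j)$, let $e(F)$ and $B(F)$ be the sums of $A_{ij}$ and $B_{ij}$ over $F$.

**Definition 1 (Maximum co-modularity).** For labellings $z:[m]\to[k]$ and $w:[n]\to[l]$, and a set of co-communities $C\subseteq[k]\times[l]$, let $F(z,w,C)=\{(i,j):(z(i),w(j))\in C\}$. Define
$$Q(z,w)=\max_C\frac{B(F(z,w,C))}{E},\qquad Q_{k,l}=\max_{z,w}Q(z,w).$$

The ratio here is Bartlett's co-modularity $Q_{XY}$. The rows and columns of $\mathbf B$ sum to zero, so his global co-modularity, the sum of the absolute block sums of $\mathbf B/E$, equals $2Q(z,w)$.

**Definition 2 (Pinsker–Vajda curve).** With $D(p\|\rho)$ the relative entropy between Bernoulli laws, let
$$\Phi(\lambda)=\max\{p-\rho:\ D(p\|\rho)\le\lambda\}.$$

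This is the inverse of the sharp form of Pinsker's inequality (Vajda 1970; Fedotov et al. 2003). It is increasing and concave, with $\Phi(\lambda)\sim\sqrt{\lambda/2}$ as $\lambda\to0$. We also use
$$\Phi(\lambda)\ge\tfrac12\min\{1,\sqrt\lambda\},\qquad 1-e^{-\lambda}\le\Phi(\lambda)\le1-\tfrac12e^{-\lambda}.\tag{1}$$
The lower bounds follow by taking $\rho=1/2$ and $p=1$ respectively. The upper bound is due to Bretagnolle and Huber (1979).

### 2.1 The noise floor

**Theorem 1.** *Let $k,l\to\infty$ with $\log\log(kl)=o(\log\min\{k,l\})$. For $a,b\ge1$, put*
$$\lambda=\frac{\log k}{a}+\frac{\log l}{b}.$$

*(i) Take any sequence of networks in which $ab=o(E)$, and all but $o(E)$ edges join an $X$-node of degree at most $a$ to a $Y$-node of degree at most $b$. Then $Q_{k,l}\ge(1-o(1))\Phi(\lambda)$.*

*(ii) Let the $A_{ij}$ be independent Bernoulli$(\theta)$, with $\theta\to0$, $a=n\theta\to\infty$, $b=m\theta\to\infty$ and $kl=O(m+n)$. Then $Q_{k,l}=(1+o(1))\Phi(\lambda)$ whp.*

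*Proof.* See Appendix A. ∎

The following polynomial-time procedure attains (i) in expectation. Its parameters are chosen in Appendix A.

**Algorithm 1.**

1. Fix disjoint subsets of $\mathbb Z_N$, called $X$-windows and $Y$-windows.
2. Independently, give each node $v$ a uniform address $x_v\in\mathbb Z_N$ and Bernoulli$(\rho)$ bits $\xi_{v1},\dots,\xi_{vM}$.
3. For each $X$-node $i$ and $X$-window $W$, choose $t=t(i,W)\in[M]$ to maximise $\sum_jB_{ij}\,\mathbb I[x_i+x_j\in W]\,\xi_{jt}$. Treat the $Y$-nodes and $Y$-windows symmetrically.
4. Label each node by its address, bits and choices. Include $(i,j)$ in $F$ if $x_i+x_j$ lies in an $X$-window $W$ and $\xi_{j,t(i,W)}=1$, or in a $Y$-window $W$ and $\xi_{i,t(j,W)}=1$.

Membership of $F$ depends only on the two labels, as Definition 1 requires. Making one endpoint responsible for each pair is an idea from adjacency labelling (Kannan et al. 1992). Each label acts as a lossy dictionary of neighbours, in the spirit of Pagh and Rodler (2001).

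### 2.2 Networks of bounded degree

For bounded degrees, Theorem 1 gives $Q_{k,l}\to1$. Section 3 needs the rate. A network is $(a,b)$-regular if all $X$-degrees equal $a$ and all $Y$-degrees equal $b$.

**Theorem 2.** *Fix integers $a,b\ge2$, let $kl\le E$, and put*
$$\delta=\max\{k^{-1},\ l^{-1},\ k^{-1/a}l^{-1/b}\}.$$
*Every $(a,b)$-regular network has $1-Q_{k,l}\le c_{a,b}\,\delta$. A uniformly random one has $1-Q_{k,l}\ge e^{-6}\delta$ whp as $E\to\infty$.*

*Proof.* See Appendix B. ∎

For $a=b$ and $k=l$, the non-adversarial adjacency sketch of Naor and Pekel (2023) gives the exponent $1/(\lceil a/2\rceil+1)$. The optimal exponent $2/a$ is familiar from sparse universal graphs (Alon and Capalbo 2008; Alon et al. 2023). We borrow from that work the use of product labels and of covers by unicyclic subgraphs. The additional step here is to trade bits between the two sides, which gives the correct order for unequal $k$ and $l$.

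## 3 Identification of Planted Co-communities

We use Bartlett's two-valued co-blockmodel, with equal groups and equal expected degrees.

**Definition 3 (Planted model).** Fix an integer $r\ge1$ and $\mu\in(0,1)$. Let $m=n$, and let $z^*,w^*$ divide each side into $k$ equal groups. Let $\Gamma\subseteq[k]^2$ have $r$ elements in every row and column. The $A_{ij}$ are independent Bernoulli variables, with mean $\theta_{\rm in}$ on $\mathcal P=F(z^*,w^*,\Gamma)$ and $\theta_{\rm out}$ elsewhere, where
$$\theta_{\rm out}=\frac{\mu d}{n},\qquad\theta_{\rm in}=\theta_{\rm out}+\frac{(1-\mu)dk}{rn}<1.$$
We assume $k\to\infty$, $k^2\le n$ and $d\ge(\log k)^5$.

Every node has expected degree $d$, and every group lies in $r$ co-communities. Let $H(z)$ and $I(z;z^*)$ denote entropy and mutual information for the labels of a uniformly chosen node. The normalised mutual information (NMI; Danon et al. 2005) is $2I(z;z^*)/(H(z)+\log k)$. Implied constants in this model depend only on $r$ and $\mu$.

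### 3.1 The resolution limit

**Theorem 3.** *In the planted model, whp every maximiser $(z,w)$ of global co-modularity over labellings $[n]\to[k]$ has the following properties.*

*(i) If $r=1$, then both $I(z;z^*)$ and $I(w;w^*)$ equal $\log\min\{k,d\}+O(\log\log k)$. On each side,*
$$\mathrm{NMI}=\min\Big\{1,\frac{\log d}{\log k}\Big\}+o(1).$$

*(ii) If $r\ge2$ and $k\ge d^{2r}$, then for any given $\Gamma$,*
$$\tfrac12\big(I(z;z^*)+I(w;w^*)\big)\le\tfrac r2\log d+O(\log\log k).$$
*For uniformly random $\Gamma$ this is an equality, and the mean of the two NMIs is $r\log d/(2\log k)+o(1)$.*

*Proof.* See Appendices C and D. ∎

To see why (i) should hold, merge the planted groups into $K$ classes. This costs about $1/K$ in co-modularity and frees $\log(k/K)$ nats in each label. Spending these on background edges gains an amount of order $\log(k/K)/d$, so the best choice is $K\asymp d$. In (ii), the pattern $\Gamma$ is itself a bounded-degree network, and Theorem 2 puts the cost of merging at $K^{-2/r}$.

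### 3.2 Comparison with likelihood

The information discarded by co-modularity is present in the data. The next statement is in line with the consistency theory of Choi et al. (2012).

**Proposition 1.** *In the planted model, maximise the likelihood over labellings with $k$ equal groups and patterns with $r$ elements in each row and column. Whp, every maximiser has mutual information $\log k-O(1)$ with the truth on each side.*

*Proof.* See Appendix C. ∎

## 4 Examples

### 4.1 Networks without planted structure

Let $m=n$, $d=o(n)$, $k\to\infty$ and $\log k=o(d)$. Every $d$-regular network has a $k\times k$ co-clustering with global co-modularity at least $(2-o(1))\sqrt{\log k/d}$. If $k^2\le n$, a random network of mean degree $d$ whp does no better.

For a fixed graphon, Bartlett's rule for the number of groups gives $k\asymp E^{1/4}$. With this choice, every regular network of degree $o(\log n)$ has $Q_{k,k}\to1$.

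### 4.2 Networks with planted structure

Take $r=1$, $k=n^{1/2}$ and $d=n^{1/3}$. The planted labelling has $Q\ge1-\mu-o(1)$, the noise floor tends to zero, and $k=o(\sqrt E)$. Nevertheless the NMI of a co-modularity maximiser tends to $2/3$. If instead $d=(\log k)^5$, it tends to zero. For maximum likelihood it tends to one in both cases.

## 5 Conclusion

When co-communities are chosen freely, co-modularity rewards the memorisation of edges at a rate that can be computed exactly. This rate determines both the score of a structureless network and the resolution of an optimal co-clustering.

Theorem 3 concerns the objective function. It does not imply that Bartlett's spectral algorithm fails, since that algorithm uses the objective only to choose between restarts. It does show that exact optimisation can lose structure that is recoverable. We have not determined the exact noise floor for heterogeneous degrees, or the resolution for $r\ge2$ when $k<d^{2r}$.

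## Appendix

### Appendix A: Proof of Theorem 1

**Lemma 1.** *Given $\epsilon\in(0,1/5)$ and $\Lambda\ge1$, there is an integer $M\ge2$ with the following property. For each $\lambda\in(0,\Lambda]$ there is $\rho$ such that, for independent $\eta_j\sim\mathrm{Bernoulli}(\omega)$ and $\xi_{jt}\sim\mathrm{Bernoulli}(\rho)$,*
$$\mathbb E\max_{t\le M}\sum_{j\le s}\eta_j(\xi_{jt}-\rho)\ge(1-5\epsilon)\,s\omega\,\Phi(\lambda)\quad\text{whenever }s\omega\lambda\le\log M.$$

*Proof.* Let $(p,\rho)$ attain $\Phi=\Phi(\lambda)$, and put $g(s)=\mathbb E\max_t\sum_{j\le s}(\xi_{jt}-\rho)$. By Jensen's inequality, $g$ is non-decreasing. Also $g(s)/s$ is non-increasing, because an average of vectors is the average of its leave-one-out averages and the maximum is convex.

Put $x_0=\log M/\lambda$ and $s_0=\lfloor(1-\epsilon)x_0\rfloor$. Limits in this proof are as $M\to\infty$, uniformly in $\lambda\le\Lambda$. We have $x_0\to\infty$, and $s_0\Phi^2\to\infty$ by (1).

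Consider the event $\sum_{j\le s_0}(\xi_j-\rho)\ge(1-\epsilon)s_0\Phi$. Let $u$ and $v$ be its probabilities for Bernoulli$(p)$ and Bernoulli$(\rho)$ bits. Chebyshev's inequality gives $u\to1$. The data-processing inequality gives
$$u\log(1/v)-\log2\le D(u\|v)\le s_0\lambda\le(1-\epsilon)\log M.$$
Hence $v\ge M^{-1+\epsilon/2}$ for large $M$, and with probability $1-o(1)$ the event occurs for some $t\le M$. When it does not, bound the maximum below by the sum for $t=1$, whose mean absolute value is at most $\sqrt{s_0}=o(s_0\Phi)$. Thus $g(s_0)\ge(1-2\epsilon)s_0\Phi$. The two monotonicity properties now give
$$g(s)\ge(1-2\epsilon)\min\{s,s_0\}\,\Phi\quad\text{for all }s.$$

The expectation in the lemma is $\mathbb Eg(S)$, with $S\sim\mathrm{Bin}(s,\omega)$. For $s\ge1$ and $S'\sim\mathrm{Bin}(s-1,\omega)$,
$$\mathbb E\min\{S,s_0\}=s\omega\,\mathbb E\min\{1,s_0/(1+S')\}.$$
Since $s\omega\le x_0$, we have $1+S'\le(1+\epsilon)x_0$ with probability $1-o(1)$. The right side is therefore at least $(1-3\epsilon)s\omega$. ∎

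**Part (i).** Fix $\epsilon$ and $\Lambda$. Take $M$ and $\rho$ from Lemma 1 for $\lambda'=\min\{\lambda,\Lambda\}$. Put $N=\lceil\log^2(kl)\rceil$ and $\alpha=\log k/(a\lambda)$. In Algorithm 1, use $R_X$ $X$-windows of size $\omega_XN$, where
$$R_X=\Big\lfloor\frac{(1-\epsilon)\log k}{\log M}\Big\rfloor,\qquad\omega_X=\frac1N\Big\lfloor\frac{N\alpha\log M}{\log k}\Big\rfloor.$$
Define $R_Y$ and $\omega_Y$ in the same way from $l$ and $1-\alpha=\log l/(b\lambda)$. Then
$$1-\epsilon-o(1)\le R_X\omega_X+R_Y\omega_Y\le1,$$
so the windows fit in $\mathbb Z_N$. The number of $X$-labels is at most $N2^Mk^{1-\epsilon}$, which is eventually at most $k$. Likewise there are at most $l$ $Y$-labels.

By construction, $B(F)$ is the sum of all the maxima in step 3. Fix $i$ and an $X$-window $W$. The indicators $\eta_j=\mathbb I[x_i+x_j\in W]$ are independent Bernoulli$(\omega_X)$. Since $\sum_jB_{ij}=0$, the expected maximum equals
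$$\mathbb E\max_t\sum_jB_{ij}\,\eta_j(\xi_{jt}-\rho).$$
As a function of any one coefficient $B_{ij}$, this is convex and, by Jensen's inequality, minimised at zero.

Call an edge good if it satisfies the degree bounds, and let $d_i'\le a$ count the good edges at $i$. On good edges $B_{ij}\ge1-ab/E>0$. We therefore obtain a lower bound by replacing $B_{ij}$ with $1-ab/E$ on good edges and with zero elsewhere. As $a\omega_X\lambda'\le\log M$, Lemma 1 shows that the expected maximum is at least
$$(1-ab/E)(1-5\epsilon)\,d_i'\,\omega_X\Phi(\lambda').$$
Summing over nodes and windows on both sides gives
$$\mathbb E\,B(F)/E\ge(1-6\epsilon-o(1))\Phi(\lambda').$$
By (1), $\Phi(\lambda')\ge(1-e^{-\Lambda})\Phi(\lambda)$. Since $\epsilon$ and $\Lambda$ are arbitrary, (i) follows.

**Part (ii).** Whp $E\sim mn\theta$, and all but $o(E)$ edges satisfy the degree bounds $a+a^{2/3}$ and $b+b^{2/3}$. The lower bound follows from (i) and the concavity of $\Phi$.

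Given $E$, the network is uniform among those with $E$ edges, so $e(F)$ is hypergeometric for fixed $F$. The Chernoff bound applies to it (Hoeffding 1963), and gives
$$\Pr\{e(F)/E-|F|/(mn)>\Phi(x)\}\le e^{-Ex}.$$
There are at most $k^ml^n2^{kl}$ sets $F(z,w,C)$. With probability at least $1-e^{-y}$, all of them therefore satisfy
$$\frac{e(F)}E-\frac{|F|}{mn}\le\Phi\Big(\frac{m\log k+n\log l+kl+y}{E}\Big).\tag{2}$$
For $y=m+n$, the right side is $(1+o(1))\Phi(\lambda)$. The left side differs from $B(F)/E$ by at most
$$\sum_i\Big|\frac{d_i}E-\frac1m\Big|+\sum_j\Big|\frac{d_j}E-\frac1n\Big|=O_p(a^{-1/2}+b^{-1/2}).$$
This is $o_p(\Phi(\lambda))$ by (1), since $a,b,k,l\to\infty$. ∎

### Appendix B: Proof of Theorem 2

In a regular network, $B(F)/E=e(F)/E-|F|/(mn)$. Constants here depend on $a$ and $b$.

**The upper bound.** Put $s=1/\delta$, which we may assume exceeds a large constant. Note that $s^2\le kl\le E$. The numbers $\alpha=\log_sk$ and $\beta=\log_sl$ satisfy $\alpha,\beta\ge1$ and $\alpha/a+\beta/b\ge1$. Since $1/a+1/b\le1$, we can decrease them until $\alpha/a+\beta/b=1$, keeping $\alpha,\beta\ge1$.

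*Layers.* Form a bipartite multigraph between the nodes and the edges of the network. Join each $X$-node to each incident edge by $b$ links, and each $Y$-node to each incident edge by $a$ links. Nodes have degree $ab$, and edges have degree $a+b\le ab$. By König's theorem, the links split into $ab$ matchings, which we call layers. In each layer, every node selects one incident edge. Each edge is unselected in exactly $u=ab-a-b$ layers.

*Pieces.* The selected edges of a layer form a graph with one cycle per component. In each component with more than $s$ nodes, delete a cycle edge and root the resulting tree. Then repeatedly cut off a minimal rooted subtree with at least $s$ nodes. Over all layers this deletes $O(E/s)$ edges, and leaves pieces with $O(s)$ nodes.

*Labels.* Put $\sigma=\log_2s-ab\log_2(a+b)$, and
$$x=\Big\lfloor\frac{(\alpha-1)\sigma}{au}\Big\rfloor,\qquad y=\Big\lfloor\frac{(\beta-1)\sigma}{bu}\Big\rfloor.$$
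If $u=0$, take $x=\lfloor\sigma/4\rfloor$ and $y=0$ instead. In either case, $\sigma-2ab\le ab(x+y)\le\sigma$.

Give each piece of each layer an independent uniform *first word* of $x$ bits and *second word* of $y$ bits. Nodes inherit the words of their pieces. For each layer, a node's label records its own two words. An $X$-node also records the first words of its neighbours along unselected edges, and a $Y$-node records the second words of its neighbours along unselected edges.

An $X$-label contains $ab(x+y)+aux\le\alpha\sigma$ bits of words. Its list lengths have at most $(a+b)^{ab}$ possibilities. There are therefore at most $s^\alpha\le k$ $X$-labels, and similarly at most $l$ $Y$-labels.

*Co-communities.* Include $(i,j)$ in $F$ if, in every layer, the first word of $j$ is among the first words recorded by $i$, and the second word of $i$ is among the second words recorded by $j$. An edge that was never deleted passes all these tests. Hence $e(F)/E\ge1-O(1/s)$.

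Call a pair close if, in some layer, one of its nodes shares a piece with the other node or with a neighbour of the other node. The fraction of close pairs is $O(s/E)=O(1/s)$. The tests use disjoint sets of random bits, so any other pair lies in $F$ with probability at most
$$\big((a+1)(b+1)2^{-x-y}\big)^{ab}=O(1/s).$$
Some choice of words therefore gives $B(F)/E\ge1-O(1/s)$.

**The lower bound.** Let $P_{pq}$ be the fraction of edges in block $(p,q)$, with marginals $P_{p\cdot}$ and $P_{\cdot q}$. Then
$$1-Q(z,w)=\sum_{p,q}\min\{P_{pq},P_{p\cdot}P_{\cdot q}\}\ge\sum_{p,q}P_{pq}P_{p\cdot}\ge\frac1k,$$
and symmetrically $1-Q(z,w)\ge1/l$.

For fixed $a,b$, the number of $(a,b)$-regular networks is asymptotic to $e^{-(a-1)(b-1)/2}E!/(a!^m\,b!^n)$ (Bender 1974). The number of networks with $E$ edges is at most $(eE/ab)^E$. Hence, for large $E$,
$$\Pr\{\text{a uniform network with }E\text{ edges is }(a,b)\text{-regular}\}\ge e^{-3E}.\tag{3}$$
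Apply (2) with $y=4E$, and condition on regularity. Whp $Q_{k,l}\le\Phi(\lambda+5)$, where $e^{-\lambda}=k^{-1/a}l^{-1/b}$. By (1), $1-Q_{k,l}\ge e^{-6}e^{-\lambda}$. ∎

### Appendix C: Proof of Theorem 3 for a given pattern, and of Proposition 1

Put
$$L=\log k,\qquad K=\big\lfloor\min\{k,d^{\max(1,r/2)}\}\big\rfloor,\qquad\nu(F)=d|F|/n,$$
$$h=h(z,w)=H(z\mid z^*)+H(w\mid w^*)\le2L.$$
Let $\kappa$ be the positive root of $\mu(e^\kappa-1)=\kappa$. By convexity, $\mu e^\kappa>1$. The next two lemmas show that one spare nat in a label is worth $1/\kappa$ excess edges.

**Lemma 2.** *There is a constant $\mu'<1$ such that whp all $F=F(z,w,C)$ satisfy*
$$B(F)=e(F)-(1+O(1/L))\,\nu(F)+O(n),\tag{4}$$
$$e(F\setminus\mathcal P)\le\nu(F)+n(h+4)/\kappa,\tag{5}$$
$$e(F\setminus\mathcal P)\le\mu'\nu(F)+O(nL),\tag{6}$$
$$e(F\setminus\mathcal P)\le k\nu(F)/L+O(n),\tag{7}$$
$$|\mathcal P\setminus F|/|\mathcal P|=O\big(e(\mathcal P\setminus F)/(nd)+L/d\big).\tag{8}$$

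*Proof.* Call a node $v$ irregular if $|d_v-d|>d/L$. By the Chernoff bound and $d\ge L^5$, this has probability at most $2\exp(-d^{3/5}/3)$. By the Cauchy–Schwarz and Markov inequalities, the sum of $d_v+d$ over irregular nodes is whp at most $n$. Pairs containing an irregular node then contribute $O(n)$ to both $\sum_Fd_id_j/E$ and $\nu(F)$. All other pairs have $d_id_j/E=(1+O(1/L))d/n$. This proves (4).

At most $e^{nH(z\mid z^*)}$ labellings share the contingency table of $z$ against $z^*$. There are at most $\binom{n+k^2}{k^2}\le4^n$ tables, and at most $2^n$ sets $C$. Hence $\sum_{z,w,C}e^{-nh}\le32^n$. Since $32<e^4$, any random variables with $\mathbb Ee^{Z(F)}\le1$ whp satisfy $Z(F)\le n(h+4)$ for all $z,w,C$.

Apply this to
$$Z(F)=\tau e(F\setminus\mathcal P)-\mu(e^\tau-1)\nu(F).$$
The choices $\tau=\kappa$, $\kappa/2$ and $L$ give (5), (6) and (7). For (8), take
$$Z(F)=(1-e^{-1})\theta_{\rm in}|\mathcal P\setminus F|-e(\mathcal P\setminus F),$$
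and use $\theta_{\rm in}|\mathcal P|\ge(1-\mu)nd$. ∎

**Lemma 3.** *In both cases of Theorem 3, whp*
$$E\,Q_{k,k}\ge e(\mathcal P)+\frac{2n}{\kappa}\log\frac kK-O(n\log L+nd/k).\tag{9}$$

*Proof.* We first compress the planted labels to $K$ values. If $r=1$, merge the co-communities into $K$ nearly equal classes. If $r\ge2$, apply Theorem 2 to the network $\Gamma$ with $K$ groups on each side; this is allowed because $K^2\le k$. In both cases we obtain a set $F_0$, not depending on $\mathbf A$, with
$$|F_0|/n^2=O(1/d+1/k),\qquad|\mathcal P\setminus F_0|/|\mathcal P|=O(1/d).$$
Thus $\nu(F_0)=O(n+nd/k)$, and whp $e(\mathcal P\setminus F_0)=O(n)$. By (4), this proves (9) when $k/K\le L^7$. Assume now that $k/K>L^7$.

*Cells.* On each side, reserve $N=\lfloor L^6\rfloor$ disjoint cells of $u=\lfloor n/(dL^2)\rfloor$ nodes. Since $\theta_{\rm in}<1$, we have $n/d\ge(1-\mu)k/r$, so $ud/n=(1+O(1/L))L^{-2}$. At most $n/L$ nodes are reserved on each side, and we take them from as few planted groups as possible.

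Call a node active if it is not reserved and forms no pair of $\mathcal P$ with a reserved node. All but $O(n/L)$ nodes are active. For an active node, call a cell on the opposite side occupied if it contains a neighbour. The number $y$ of occupied cells is binomial with mean $(1+O(1/L))\mu L^4$. By Chebyshev's inequality, with probability $1-O(L^{-2})$,
$$y=(1+O(1/L))\mu L^4.\tag{10}$$

*Codewords.* Put $M=\lfloor k/(2K)\rfloor$. For an integer $x$, put $g=xe^{-\kappa}/\mu$. Then $x-g$ is a fixed positive multiple of $x$, and $x-\mu g=\kappa g$. Choose the largest $x$ with
$$\kappa(x-g)\le\log M-2\log L.$$
Then $1\le x=O(L)$. Draw $M$ independent subsets of $[N]$, called codewords, each containing every index independently with probability $\gamma=g/L^4$.

A codeword suits an active node if it contains exactly $x$ occupied cells and at most $\gamma N+1$ other cells. Given (10), we have $y\gamma=(1+O(1/L))\mu g$, $x^2/y=o(1)$ and $y\gamma^2=o(1)$. The first requirement therefore has probability
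$$\binom yx\gamma^x(1-\gamma)^{y-x}\ge c\,\frac{(\mu g)^xe^{-\mu g}}{x!}\ge c'x^{-1/2}e^{-\kappa(x-g)}\ge\frac{c''L^{3/2}}M,$$
for positive constants $c,c',c''$. The second requirement is independent of the first and has probability at least $1/2$. Each active node thus has a suitable codeword with probability $1-O(L^{-2})$. By Markov's inequality, the number of nodes that have one is whp $n'=2n-O(n/L)$.

*Labels.* Extend each compressed label by a cell index for a reserved node, by the index of a suitable codeword for an active node that has one, and by a blank otherwise. This uses at most $K(N+M+1)\le k$ labels.

Let $F_1$ pair each of the $n'$ nodes with all nodes in the cells of its codeword. These pairs are distinct and lie outside $\mathcal P$. Moreover,
$$e(F_1)\ge n'x,\qquad\nu(F_1)\le n'\frac{ud}n(x+\gamma N+1)=n'(g+O(1)).$$
Membership of $F_0\cup F_1$ is determined by the labels. By (4) and $g=O(L)$,
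$$B(F_0\cup F_1)\ge e(\mathcal P)+n'(x-g)-O(n+nd/k).$$
Since $\kappa(x-g)=\log(k/K)-O(\log L)$, this gives (9). ∎

**Structure of a maximiser.** Let $F=F(z,w,C)$ attain $Q_{k,k}$. By (4),
$$B(F)=e(\mathcal P)-e(\mathcal P\setminus F)+e(F\setminus\mathcal P)-(1+O(1/L))\nu(F)+O(n).\tag{11}$$
Combining (6), (9) and (11) gives $e(\mathcal P\setminus F)+\nu(F)=O(nL+nd/k)$. With $\varepsilon=L/d+1/k$, and using (8), we obtain
$$|F|/n^2=O(\varepsilon),\qquad|\mathcal P\setminus F|/|\mathcal P|=O(\varepsilon).\tag{12}$$

**Upper bound on the information.** If $k>d$, then $\nu(F)=O(nL)$. Equations (5) and (11) then give $B(F)\le e(\mathcal P)+nh/\kappa+O(n)$. Comparing with (9),
$$h\ge2\log(k/K)-O(\log L).\tag{13}$$
If $k\le d$, then $K=k$ and (13) is trivial. In both cases,
$$I(z;z^*)+I(w;w^*)=H(z)+H(w)-h\le2\log K+O(\log L).\tag{14}$$
This proves the inequality in Theorem 3(ii).

**Lower bound on the information.** Choose $(i,j)$ uniformly from $\mathcal P$. Each coordinate is uniform, and $z(i)$ and $w(j)$ are conditionally independent given $z^*(i)$. Applying the data-processing inequality twice,
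$$I(z;z^*)\ge I(z(i);w(j))\ge\frac{|F\cap\mathcal P|}{|\mathcal P|}\log\frac{n^2}{|F|}-\log2.\tag{15}$$
By (12), this is at least $\log(1/\varepsilon)-O(1)\ge\log\min\{k,d\}-O(\log L)$. The same holds for $w$.

For $r=1$, it follows from (14) that both informations equal $\log K+O(\log L)$. Then (13) gives $H(z)+H(w)\ge2L-O(\log L)$, so both entropies equal $L-O(\log L)$. This gives the NMI formula and proves Theorem 3(i). ∎

**Proof of Proposition 1.** Every admissible $F$ has $|F|=rn^2/k$, so the likelihood is an increasing function of $e(F)$. A maximiser has $e(F)\ge e(\mathcal P)$. By (7),
$$e(\mathcal P\setminus F)\le e(F\setminus\mathcal P)=O(nd/L).$$
By (8), $|\mathcal P\setminus F|/|\mathcal P|=O(1/L)$. Now (15) gives mutual information at least $(1-O(1/L))\log(k/r)-\log2=L-O(1)$ on each side. ∎

### Appendix D: Proof of Theorem 3 for a random pattern

Let $r\ge2$ and $k\ge d^{2r}$, and let $\Gamma$ be uniformly random. Put $\tau=\log(d/L)$.

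**Lemma 4.** *Whp the following holds for all $J,J':[k]\to\{1,2,\dots\}$ and all $C'\subseteq\{1,2,\dots\}^2$. With $G=\{(p,q):(J_p,J'_q)\in C'\}$,*
$$\tau|G\cap\Gamma|\le\sum_p\log J_p+\sum_q\log J'_q+\frac{re^\tau|G|}k+O(k\log L).$$

*Proof.* Call a group heavy if its index exceeds $\sqrt k$, and light otherwise. A heavy group contributes at most $r\tau$ to the left side and at least $L/2\ge r\tau$ to the right. It therefore suffices to prove the inequality for the set $G'$ of pairs in $G$ with two light ends, with the sums restricted to light groups.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding 1963). Together with (3), this gives, for fixed $G'$,
$$\mathbb E\exp\big(\tau|G'\cap\Gamma|-re^\tau|G'|/k\big)\le e^{3rk}.$$

The set $G'$ is described by the set of heavy groups, the light indices, and one of at most $2^k$ restrictions of $C'$. Weight each description by the product of the reciprocals of its light indices. The total weight is at most $2^k(2+L)^{2k}$. By Markov's inequality, the weighted sum of the exponentials above is whp $e^{O(k\log L)}$. The same bound holds for each term, and taking logarithms proves the lemma. ∎

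We use the following sampling result (Harsha et al. 2010; Li and El Gamal 2018). Let $P\ll U$ be laws on a finite set, and let $Z_1,Z_2,\dots$ be independent with law $U$. From this sequence and auxiliary randomness, one can select an index $J$ such that $Z_J$ has law $P$ and $\mathbb E\log J\le D(P\|U)+O(1)$, with an absolute constant.

Fix $\Gamma$ satisfying Lemma 4, and a maximiser $F=F(z,w,C)$ satisfying (12). Let $U$ be the law of $z(i)$ for uniform $i$, and let $P_p$ be its conditional law given $z^*(i)=p$. From a single sequence $(Z_s)$, select an index $J_p$ for each $P_p$. Then
$$\sum_p\mathbb E\log J_p\le kI(z;z^*)+O(k).$$
Independently, construct $(W_t)$ and $J'_q$ from $w$ and $w^*$. Put $C'=\{(s,t):(Z_s,W_t)\in C\}$.

The probability that $(p,q)\in G$ is the fraction of the planted block $(p,q)$ that lies in $F$. By (12), and since $\varepsilon=O(e^{-\tau})$,
$$\mathbb E|G\cap\Gamma|=rk(1-O(e^{-\tau})),\qquad\mathbb E|G|=O(k^2e^{-\tau}).$$
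Lemma 4 holds for every outcome of this sampling, so we may take expectations in it. Dividing by $k$ gives
$$I(z;z^*)+I(w;w^*)\ge r\tau-O(\log L)=r\log d-O(\log L),$$
which matches (14). As before, (13) then forces both entropies to equal $L-O(\log L)$, and the formula for the mean NMI follows. ∎
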